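# Learning Elliptic Operators with Discontinuous Coefficients by Regularized Stochastic Gradient Descent with a Local Operator-valued Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of the coefficient-to-solution map of an elliptic problem whose coefficient jumps across interfaces of varying position and topology. Such inputs are not compact in $L^\infty$, so the rates known for holomorphic operators do not apply. We construct one explicit operator-valued kernel that knows neither the equation, the domain nor the load. With this kernel, online regularized stochastic gradient descent (SGD) converges at an algebraic rate in the energy norm, for every input distribution that obeys a scale-invariant regularity bound. The exponent has order $1/\log\log R$, where $R$ is the constant in that bound. For our general class of equations, this order is optimal among all linear estimators. The kernels in common use behave differently. For two-phase Darcy flow we give one admissible distribution on which every radial or dot-product kernel has error at least $c\exp(-C\sqrt{\log T})$ after $T$ samples, and we show that the Gaussian kernel attains a bound of the same form. Separable kernels admit no rate that is uniform in the load.

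## 1 Introduction

We study the regression model
$$y=h^\dagger(a)+\epsilon,\qquad \mathbb E[\epsilon\mid a]=0,\qquad M^2:=\mathbb E\|y\|^2<\infty. \tag{1.1}$$
The input $a$ is a function on the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$ with $|a|\le1$, drawn from an unknown law $\rho$. The output lies in $\mathcal Y=L^2(\mathbb T;\mathbb R^p)$. From independent samples $(a_t,y_t)$ we seek an estimator with small prediction error $\|h-h^\dagger\|_\rho^2=\mathbb E_a\|h(a)-h^\dagger(a)\|^2$.

The guiding example is Darcy flow in a medium with two phases:
$$-\nabla\cdot\big((1+(\beta-1)a)\nabla u\big)=f,\qquad u\in H_0^1(\Omega),\qquad h^\dagger(a)=\nabla u. \tag{1.2}$$
Here $\beta>0$, $a$ is the indicator of a random set, and $\nabla u$ is extended by zero. Throughout, $\Omega$ is a Lipschitz domain with closure in $(0,1)^d$ and connected complement. With $f=1$, this is a standard benchmark of operator learning (Li et al., 2021). Batlle et al. (2024) found radial kernels competitive with neural operators on a suite of benchmarks that includes it.

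Let $K$ be an operator-valued kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Online regularized SGD starts from $h_1=0$ and sets
$$h_{t+1}=h_t-\eta_t\big(K(\cdot,a_t)(h_t(a_t)-y_t)+\lambda_th_t\big). \tag{1.3}$$
We always take $\eta_t=\frac14t^{-3/5}$ and $\lambda_t=t^{-1/10}$.

Yang and Shi (2025) obtain algebraic rates for iterations of this form when $K=\mathcal K I$, with $\mathcal K$ scalar, and $h^\dagger$ satisfies a source condition. They verify that condition for affine-parametric elliptic equations, uniformly in the number of parameters if the $j$-th coefficient is $O(j^{-s})$ with $s>3$. As further directions they name more general operator-valued kernels and kernels that reflect the structure of the PDE. Both lead to the question of whether a kernel method can converge algebraically on a problem such as (1.2), and which kernels do so.

This paper answers the question in three parts.

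1. One fixed operator-valued kernel makes (1.3) converge algebraically, in expectation and almost surely. The result covers a general class of unknown linear equations, including (1.2), and requires no independence or parametrization of the inputs.
2. Radial kernels, dot-product kernels and tangent kernels of fully connected networks have no algebraic rate on the same inputs. Their worst-case sample complexity for (1.2) is at least $\exp(c\log^2(1/\varepsilon))$, and the Gaussian kernel matches this up to the constant $c$.
3. No kernel of the form $\mathcal KW$, with $W$ a fixed operator, has a rate that is uniform over loads in the unit ball of $H^{-1}$. Our kernel does.

Section 2 states the results and Section 3 relates them to earlier work. Section 4 treats elliptic and parametric PDEs. Sections 5–7 prove the upper bounds and Section 8 proves the lower bounds. The remaining proofs are in the appendices. The positive constants $c,C$ may change from line to line.

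## 2 Main Results

Let $\mathcal D$ be the set of dyadic cubes of $\mathbb T$. A cube of side $2^{-j}$ has level $j$, and $E_j$ denotes averaging over the cubes of level $j$. Put $\Delta_{\mathbb T}=E_1$, and $\Delta_Q=1_Q(E_{j+1}-E_j)$ for $Q$ of level $j\ge1$. These are mutually orthogonal projections with sum $I$. On scalar functions, the range of $\Delta_Q$ has an orthonormal basis of at most $2^d$ Haar functions, each of modulus $|Q|^{-1/2}1_Q$. We write $\Delta_j$ for the sum of the $\Delta_Q$ of level $j$, and $M_a$ for multiplication by $a$.

Let $\ell(Q,Q')$ be the absolute difference of levels. Write $Q\sim Q'$ if $\ell(Q,Q')\le1$ and the closures of $Q$ and $Q'$ meet. This makes $\mathcal D$ a graph with loops and with degree at most $D=3\cdot4^d$.

For nested cubes, including $Q=Q'$, let $a_{QQ'}$ be the matrix of $\Delta_QM_a\Delta_{Q'}$ in the scalar Haar bases, and set
$$w(Q,Q')=\frac{\max\{1,|Q'|/|Q|\}}{4^{d+2}\,(1+\ell(Q,Q'))^2}.$$
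We define numbers $k_Q=k_Q(a,a')$ by the linear system
$$k_Q=\frac12+\frac1{4D}\sum_{Q'\sim Q}k_{Q'}+\sum_{Q'\text{ nested with }Q}w(Q,Q')\,\langle a_{QQ'},a'_{QQ'}\rangle_{\rm HS}\,k_{Q'}, \tag{2.1}$$
and the *local kernel* by
$$K(a,a')=\sum_{Q\in\mathcal D}k_Q(a,a')\,\Delta_Q. \tag{2.2}$$
Each location and scale of the output thus has its own scalar kernel.

**Proposition 2.1.** *The system (2.1) has a unique bounded solution. Each $k_Q$ is a positive definite kernel, continuous in the $L^2$ topology, with $|k_Q|\le1$. Hence $K$ is an operator-valued kernel and $\|K(a,a)\|\le1$.*

### 2.1 Assumptions

For $R\ge16$ and $0<\sigma\le\frac12$, let $\mathcal X(R,\sigma)$ consist of the functions $|a|\le1$ such that
$$\|a-E_{j+n}a\|_{L^2(Q)}\le R\,2^{-\sigma n}|Q|^{1/2} \tag{2.3}$$
for all $j,n\ge0$ and all cubes $Q$ of level $j$.

**Assumption 1 (Regularity of the inputs).** The law $\rho$ is concentrated on an $L^2$-closed set $\mathcal X\subset\mathcal X(R,\sigma)$.

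Condition (2.3) holds if, in every cube of level $j$, the function $a$ is non-constant on at most $R^22^{(d-2\sigma)n}$ subcubes of level $j+n$. It therefore admits Lipschitz interfaces, with $\sigma=\frac12$, and self-similar fractal ones. It also holds for Hölder functions, and it is preserved by products if the constants $R$ are added. Interfaces may move, touch and change topology between samples.

An operator $B$ on $\mathcal Y$ has *bandwidth $n$* if $\Delta_QB\Delta_{Q'}=0$ whenever the graph distance from $Q$ to $Q'$ exceeds $n$. For $\gamma>0$ put
$$|B|_\gamma=\inf\Big\{\sum_{n\ge0}e^{\gamma n}\|B_n\|:\ B=\sum_nB_n,\ B_n\text{ has bandwidth }n\Big\}.$$
We call $B$ *local* if $|B|_\gamma<\infty$ for some $\gamma>0$.

**Assumption 2 (Locality and stability of the equation).** There are $g\in\mathcal Y$ and operators $B_0,B_1,B_2$ with $|B_i|_\gamma\le b$ such that, for every $a\in\mathcal X$, the operator $L(a)=B_0+B_1M_aB_2$ is invertible,
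$$\|L(a)^{-1}\|\le b,\qquad\text{and}\qquad h^\dagger(a)=L(a)^{-1}g.$$

The algorithm knows none of $g,B_i,b,\gamma,R,\sigma$. We assume neither coercivity of $L(a)$ nor smoothness of $g$. Section 4 verifies Assumption 2 for elliptic equations.

### 2.2 Error Bounds

In this subsection $K$ is the local kernel, and $c,C$ depend only on $d,\sigma,b,\gamma$. The first theorem takes the place of a source condition.

**Theorem 2.2.** *Under Assumptions 1 and 2, there is an exponent $\theta=c/\log\log R\le\frac12$ such that, for all $\lambda>0$,*
$$\inf_{h\in\mathcal H}\Big\{\sup_{a\in\mathcal X}\|h(a)-h^\dagger(a)\|^2+\lambda\|h\|_{\mathcal H}^2\Big\}\le C\|g\|^2\lambda^\theta .$$

**Theorem 2.3.** *Under Assumptions 1 and 2, the iterates (1.3) satisfy*
$$\mathbb E\|h_t-h^\dagger\|_\rho^2\le C\|g\|^2t^{-\theta/10}+8M^2t^{-1/10},\qquad t\ge1.$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
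$$\|h_t-h^\dagger\|_\rho^2\le C\|g\|^2t^{-\theta/10}+8M^2\delta^{-1}t^{-1/10}\quad\text{for all }t\ge1.$$
*In particular, the error is $O(t^{-\theta/10})$ almost surely.*

### 2.3 Lower Bounds

All lower bounds hold with noise-free data. An estimator is *linear* if $\hat h(a)=\sum_{t\le T}W_t(a)y_t$, where the linear maps $W_t(a)$ depend on the sample only through $a_1,\dots,a_T$. This includes SGD and ridge regression with any operator-valued kernel and any prescribed parameters.

**Theorem 2.4.** *There are $R_0,C$, depending only on $d$, with the following property. For $R\ge R_0$ and $T\ge1$ there is a law on $\mathcal X(R,\frac12)$ such that every linear estimator satisfies*
$$\mathbb E\|\hat h-h^\dagger\|_\rho^2\ge\tfrac1{32}\,T^{-C/\log\log R}$$
*for some $h^\dagger$ obeying Assumption 2 with $b=2$, $\gamma=1$ and $\|g\|=1$.*

Thus the dependence of the exponent on $R$ in Theorem 2.3 has the right order. We next consider estimators of the form
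$$\hat h(a)=\sum_{t=1}^T\Phi_t\big(\|a\|_{L^2},\langle a,a_t\rangle_{L^2}\big). \tag{2.4}$$
The functions $\Phi_t:\mathbb R^2\to\mathcal Y$ are arbitrary, and may depend on the data and even on $h^\dagger$. This form covers every radial or dot-product kernel, scalar or operator-valued, however it is tuned or trained. It also covers tangent kernels of fully connected networks.

For the matching upper bound we need only the mean regularity condition
$$\mathbb E\|a-E_na\|_{L^2}^2\le C_0\,2^{-2\sigma n},\qquad n\ge0, \tag{2.5}$$
which follows from Assumption 1.

**Theorem 2.5.** *Let $h^\dagger$ be given by (1.2), with $d\ge2$, $\beta\ne1$ and $0\ne f\in L^\infty(\Omega)$.*

1. *There is a law on indicator functions in $\mathcal X(R_d,\frac12)$, where $R_d$ depends only on $d$, such that for all $T\ge1$ every estimator (2.4) satisfies*
$$\mathbb E\|\hat h-h^\dagger\|_\rho^2\ge c\exp\big(-C\sqrt{\log T}\big).$$
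*The same holds when the output is $u\in L^2(\Omega)$ in place of $\nabla u$.*
2. *For every law on $[0,1]$-valued inputs satisfying (2.5), the iteration (1.3) with the Gaussian kernel $\exp(-\frac12\|a-a'\|_{L^2}^2)I$ satisfies*
$$\mathbb E\|h_T-h^\dagger\|_\rho^2\le C\exp\big(-c\sqrt{\log T}\big).$$

*The constants are independent of $T$.*

For the equation and the law in part 1, the local kernel has an algebraic rate by Corollary 4.2. The last result concerns all separable kernels $\mathcal KW$.

**Proposition 2.6.** *Let $d\ge2$ and $\beta\ne1$ in (1.2). For every $T$ there are a law on $\mathcal X(R_d,\frac12)$ and a load with $\|f\|_{H^{-1}}=1$ such that*
$$\Big\|\sum_{t=1}^T\phi_t(\cdot)v_t-h^\dagger\Big\|_\rho^2\ge c(d,\beta)>0$$
*for all scalar functions $\phi_t$ and all $v_t\in\mathcal Y$.*

**A key decomposition.** The system (2.1) makes $\mathcal H$ stable under the two operations from which $L(a)$ is built. An unknown operator of bandwidth $n$ multiplies the RKHS norm by at most $C^n$ times its operator norm. Multiplication by the input, restricted to level differences at most $n$, costs only $C(1+n)^{3/2}$. We expand $L(a)^{-1}$ into products of such pieces and weigh the size of each product against a small power of its cost.

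## 3 Discussion

**Relation to operator learning.** Lipschitz operators cannot be learned at algebraic rates in general (Adcock, Maier and Parhi, 2025). For holomorphic operators, Reinhardt, Wang and Zech (2024) prove algebraic rates, and Hoang, Wang and Zech (2026) determine the minimax exponents. Li and Zhang (2026) show that holomorphic maps nearly preserve the decay of Kolmogorov widths. Applied to Darcy flow, these results need inputs that are compact in $L^\infty$, whereas distinct indicator functions are at distance one. Shape holomorphy (Cohen, Schwab and Zech, 2018) treats deformations of one reference geometry.

Among kernel results, the closest are those of Yang and Shi (2025) and Alberti et al. (2026), who place affine-parametric solution maps in suitable RKHSs. Discontinuities are allowed in the former, but at fixed positions. Bhattacharya et al. (2024) prove continuity and universal approximation results for discontinuous coefficients. Neural operators can emulate solvers (Kovachki, Lanthaler and Mishra, 2021), but that argument does not provide a training algorithm. We know of no earlier algebraic rate under Assumption 1 for a kernel method that is not given the equation.

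**Origin of the techniques.** Near-diagonality of singular integrals in wavelet and Haar bases goes back to Figiel (1990) and Beylkin, Coifman and Rokhlin (1991). Chen and Sanz-Alonso (2026) use wavelet sparsity to learn linear operators. Our inversion argument follows the principle that off-diagonal decay passes to inverses (Demko, Moss and Smith, 1984; Jaffard, 1990), combined with the $J$-method of real interpolation.

The system (2.1) is a variant of the random-walk kernels for labelled graphs (Gärtner, Flach and Wrobel, 2003). Benefits of local kernels in other settings were shown by Favero, Cagnetta and Wyart (2021) and Lewis et al. (2024). Section 5 follows the regularization-path approach of Tarrès and Yao (2014).

The lower bounds use dimension counting (Kamath, Montasser and Srebro, 2020) and the degree barrier for invariant kernels (Ghorbani et al., 2021). Proposition 2.6 is an instance of the barrier for linear reconstruction (Lanthaler et al., 2023). Layered spheres are classical in the theory of composites (Milton, 2002).

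**Scope.** The constant $c$ in $\theta$ deteriorates with the stability constant, and we have optimized neither it nor the factor $1/10$. Theorem 2.4 concerns linear estimators and the whole class in Assumption 2. The law in Theorem 2.5(1) is constructed for the purpose, and we do not prove that lower bound for the thresholded Gaussian fields of the benchmark. For those fields our upper bound is $T^{-c/\log\log T}$, which is slightly weaker than algebraic.

## 4 Applications

### 4.1 Elliptic PDEs with Discontinuous Coefficients

Let the inputs take values in a closed interval $\mathcal I\subset[-1,1]$, and consider
$$-\nabla\cdot\big((A_0+aA_1)\nabla u\big)=f,\qquad u\in H_0^1(\Omega),\qquad h^\dagger(a)=\nabla u. \tag{4.1}$$
The entries of the matrix fields $A_0,A_1$ are constant multiples of functions in some class $\mathcal X(R',\sigma)$. We assume $(A_0+sA_1)\xi\cdot\xi\ge\kappa_0|\xi|^2$ for all $s\in\mathcal I$, with $\kappa_0>0$. The domain, the two fields and $f\in H^{-1}(\Omega)$ are unknown. Problem (1.2) is a special case.

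**Proposition 4.1.** *Problem (4.1) satisfies Assumption 2 for all $\mathcal I$-valued inputs, with $\|g\|=\|f\|_{H^{-1}}$. The constants $b,\gamma$ depend only on $\Omega,A_0,A_1,\kappa_0$.*

**Corollary 4.2.** *Let $h^\dagger$ be given by (4.1).*

1. *Under Assumption 1, the iteration (1.3) with the local kernel satisfies*
$$\mathbb E\|h_T-h^\dagger\|_\rho^2\le C\big(\|f\|_{H^{-1}}^2+M^2\big)T^{-c/\log\log R},$$
*where $c,C$ are independent of $T,R,f$ and $\rho$.*
2. *Assume only (2.5), and let $f\in L^2(\Omega)$, $T\ge16$ and $J=\lceil\log T\rceil$. With the kernel $K(E_Ja,E_Ja')$,*
$$\mathbb E\|h_T-h^\dagger\|_\rho^2\le CT^{-c/\log\log T},$$
*where $c,C$ are independent of $T$.*

Part 2 covers $a=1_{\{G>0\}}$ for a centered Gaussian field $G$ with variance bounded below and $\mathbb E|G(x)-G(x')|^2\le C|x-x'|^{2\alpha}$. Indeed, $G(x)$ and $G(x')$ have different signs with probability $\pi^{-1}\arccos(\mathrm{corr})\le C|x-x'|^\alpha$, which gives (2.5).

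### 4.2 Parametric PDEs

Take $a=\sum_{i\le N}\zeta_i1_{Q_i}$ in (4.1), where the $Q_i$ are the $N=2^{dJ}$ cubes of level $J$. This is an affine-parametric model whose coefficients do not decay. Every such input satisfies (2.3) with $R=\max\{16,2^{\sigma J}\}$. For $N\ge16$ and any joint law of the $\zeta_i$, Corollary 4.2 therefore gives the rate $CT^{-c/\log\log N}$, with $c,C$ independent of $N$. Unlike the kernel of Yang and Shi (2025), ours uses the positions of the cells.

## 5 Error Decomposition

In this section $K$ is any measurable operator-valued kernel with separable RKHS and $\|K(a,a)\|\le1$. Put
$$\mathcal A(\lambda)=\min_{h\in\mathcal H}\big\{\|h-h^\dagger\|_\rho^2+\lambda\|h\|_{\mathcal H}^2\big\}.$$

**Proposition 5.1.** *There is a nonnegative supermartingale $(X_t)$ with $X_1\le4M^2$ such that*
$$\|h_t-h^\dagger\|_\rho^2\le2\mathcal A(\lambda_t)+2\lambda_tX_t,\qquad t\ge1.$$

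*Proof.* Let $h_\lambda$ attain $\mathcal A(\lambda)$. It also minimizes $\mathbb E\|y-h(a)\|^2+\lambda\|h\|_{\mathcal H}^2$, so comparison with $h=0$ gives
$$\mathbb E\|y-h_\lambda(a)\|^2+\lambda\|h_\lambda\|_{\mathcal H}^2\le M^2. \tag{5.1}$$
Write $K_av=K(\cdot,a)v$ and $e_t=h_t-h_{\lambda_t}$. Then
$$h_{t+1}-h_{\lambda_t}=e_t-\eta_t(G_te_t-\xi_t),$$
where
$$G_t=K_{a_t}K_{a_t}^*+\lambda_tI,\qquad \xi_t=K_{a_t}(y_t-h_{\lambda_t}(a_t))-\lambda_th_{\lambda_t}.$$
The optimality condition for $h_{\lambda_t}$ says that $\xi_t$ is centered, and (5.1) gives $\mathbb E\|\xi_t\|^2\le M^2$. Also $\lambda_tI\le G_t\le2I$, so $\|G_te\|^2\le2\langle G_te,e\rangle$. Let $\mathbb E_t$ denote expectation given the first $t-1$ samples. Since $\eta_t\le\frac14$,
$$\mathbb E_t\|h_{t+1}-h_{\lambda_t}\|_{\mathcal H}^2\le(1-\eta_t\lambda_t)\|e_t\|_{\mathcal H}^2+2\eta_t^2M^2.$$

The identity $h_{\lambda'}-h_\lambda=(\lambda-\lambda')(\mathbb EK_aK_a^*+\lambda'I)^{-1}h_\lambda$ and (5.1) give
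$$\|h_{\lambda_{t+1}}-h_{\lambda_t}\|_{\mathcal H}^2\le\tfrac1{100}M^2t^{-19/10}.$$
Apply $\|x+z\|^2\le(1+s)\|x\|^2+(1+s^{-1})\|z\|^2$ with $s=\eta_t\lambda_t/2$. We obtain
$$\mathbb E_t\|e_{t+1}\|_{\mathcal H}^2\le\big(1-\tfrac18t^{-7/10}\big)\|e_t\|_{\mathcal H}^2+\tfrac14M^2t^{-6/5}.$$
Since $(1+1/t)^{1/10}(1-\frac18t^{-7/10})\le1$, the process
$$X_t=t^{1/10}\|e_t\|_{\mathcal H}^2+\tfrac14M^2\sum_{n\ge t}(n+1)^{1/10}n^{-6/5}$$
is a supermartingale. By (5.1), $X_1\le M^2+3M^2$. Finally,
$$\|h_t-h^\dagger\|_\rho\le\|e_t\|_{\mathcal H}+\mathcal A(\lambda_t)^{1/2}.\qquad∎$$

## 6 Intermediate Estimates for Error Analysis

### 6.1 Properties of the Kernel

*Proof of Proposition 2.1.* If $Q,Q'$ are nested and $\ell(Q,Q')=n$, every entry of $a_{QQ'}$ is at most $2^{-dn/2}$ in modulus. Hence $\|a_{QQ'}\|_{\rm HS}^2\le4^d2^{-dn}$. At level difference $n$, a cube has at most one ancestor and $2^{dn}$ descendants. Therefore
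$$\sum_{Q'}w(Q,Q')\,|\langle a_{QQ'},a'_{QQ'}\rangle_{\rm HS}|\le\frac2{16}\sum_{n\ge0}(1+n)^{-2}\le\frac14,$$
and the series converges uniformly in $a,a'$.

The right side of (2.1) is thus a $\frac12$-contraction of $\ell^\infty(\mathcal D)$ that preserves the unit ball. Iterate it from zero. Every iterate is continuous, and positive definite by the Schur product theorem. Both properties pass to the uniform limit. ∎

We now restrict all kernels to $\mathcal X$. For a scalar kernel $k$, let $\|\cdot\|_k$ be the norm of $\mathcal H_k\otimes\mathcal Y$. Since (2.2) is diagonal,
$$\|h\|_{\mathcal H}^2=\sum_Q\|h_Q\|_{k_Q}^2,\qquad h_Q(a)=\Delta_Qh(a).$$
We use the sum rule of Aronszajn (1950): if $k-\sum_i\omega_ik_i$ is positive definite and $\omega_i>0$, then
$$\Big\|\sum_if_i\Big\|_k^2\le\sum_i\omega_i^{-1}\|f_i\|_{k_i}^2. \tag{6.1}$$

For $n\ge0$, let
$$M_a^{(n)}=\sum_{\ell(Q,Q')=n}\Delta_QM_a\Delta_{Q'}.$$
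Only nested pairs contribute, so $M_a^{(n)}$ has bandwidth $n$.

**Lemma 6.1.** *Let $h\in\mathcal H$.*

1. *The constant function $g\in\mathcal Y$ satisfies $\|g\|_{\mathcal H}\le\sqrt2\|g\|$.*
2. *If $B$ has bandwidth $n$, then $\|Bh\|_{\mathcal H}\le(4D)^{n/2}\|B\|\,\|h\|_{\mathcal H}$.*
3. *If $S\subset\{0,\dots,n\}$, the function $a\mapsto\sum_{i\in S}M_a^{(i)}h(a)$ has norm at most $C_d(1+n)^{3/2}\|h\|_{\mathcal H}$.*

*Proof.* All terms in (2.1) are positive definite. In particular $k_Q-\frac12$ is positive definite, which gives part 1.

Iterating the second term of (2.1) shows that $k_Q$ dominates $(4D)^{-n}\sum_{Q'}k_{Q'}$, where $Q'$ ranges over the cubes within graph distance $n$ of $Q$. By (6.1),
$$\|Bh\|_{\mathcal H}^2\le(4D)^n\sum_{Q'}\sum_Q\|\Delta_QBh_{Q'}\|_{k_{Q'}}^2=(4D)^n\sum_{Q'}\|Bh_{Q'}\|_{k_{Q'}}^2.$$
This proves part 2.

For part 3, consider $a\mapsto\Delta_QM_ah_{Q'}(a)$. Each of its at most $2^d$ Haar coefficients is a sum of products of distinct entries of $a_{QQ'}$ with the Haar coefficients of $h_{Q'}$. Its squared norm for the product kernel $\langle a_{QQ'},a'_{QQ'}\rangle_{\rm HS}k_{Q'}$ is therefore at most $2^d\|h_{Q'}\|_{k_{Q'}}^2$. By (6.1) and the third term of (2.1), the squared norm in question is at most
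$$2^d\sum_{Q'}\|h_{Q'}\|_{k_{Q'}}^2\sum_{\substack{Q\text{ nested with }Q'\\ \ell(Q,Q')\le n}}\frac1{w(Q,Q')}.$$
At level difference $i$, the ancestor of $Q'$ contributes $4^{d+2}(1+i)^2$ to the inner sum. The $2^{di}$ descendants together contribute the same amount. Summing over $i\le n$ proves part 3. ∎

### 6.2 Bounding Multiplication across Scales

**Lemma 6.2.** *If $a\in\mathcal X(R,\sigma)$, then $\|M_a^{(0)}\|\le1$ and*
$$\|M_a^{(n)}\|\le2^{1+d/2}R\,2^{-\sigma n},\qquad n\ge1.$$
*Consequently $M_a=\sum_nM_a^{(n)}$ in norm, and $M_a$ is local.*

*Proof.* The operator $M_a^{(0)}$ is the block diagonal part of a contraction. Let $n\ge1$, and let $v$ lie in the range of $\Delta_Q$, with $Q$ of level $j$. Then $v$ is constant on cubes of level $j+1$, so $\Delta_{j+n}(av)=v\,\Delta_{j+n}a$. By (2.3),
$$\|\Delta_{j+n}(av)\|\le\|v\|_\infty\|a-E_{j+n}a\|_{L^2(Q)}\le2^{d/2}R\,2^{-\sigma n}\|v\|.$$
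For different $Q$, these images are orthogonal. The same bound therefore holds for $U=\sum_j\Delta_{j+n}M_a\Delta_j$, and $M_a^{(n)}=U+U^*$. ∎

## 7 Convergence Analysis

*Proof of Theorem 2.2.* For a map $A:\mathcal X\to\mathcal B(\mathcal Y)$, put $\|A\|_\infty=\sup_a\|A(a)\|$. Let $\|A\|_*$ be the larger of $\|A\|_\infty$ and the norm of $h\mapsto A(\cdot)h(\cdot)$ on $\mathcal H$. Both norms are submultiplicative. For $0<\theta<1$, define
$$[A]=\inf\Big\{\sum_i\|A_i\|_\infty^{1-\theta}\|A_i\|_*^\theta:\ A=\sum_iA_i\Big\}.$$
Then $\|A\|_\infty\le[A]$. Concatenating and multiplying decompositions shows that $[\cdot]$ is countably subadditive and submultiplicative.

Put $n_0=\lceil\sigma^{-1}\log_2R\rceil$ and suppose that
$$\theta\le\min\Big\{\frac12,\ \frac\gamma{\log(4D)},\ \frac1{\log(1+n_0)}\Big\}. \tag{7.1}$$
The constants below are independent of $R$ and of $\theta$ in this range.

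**Step 1: truncating the factors.** Let $B$ be one of $B_0,B_1,B_2$ or their adjoints. Write $B=\sum_iB^{(i)}$, where $B^{(i)}$ has bandwidth $i$ and $\sum_ie^{\gamma i}\|B^{(i)}\|\le2b$. Lemma 6.1(2) and (7.1) give $[B^{(i)}]\le e^{\gamma i/2}\|B^{(i)}\|$. With $B^{\le n}=\sum_{i\le n}B^{(i)}$, it follows that
$$[B]+[B^{\le n}]\le C,\qquad [B-B^{\le n}]\le Ce^{-\gamma n/2}. \tag{7.2}$$

Write $\mathsf M$ and $\mathsf M^{(i)}$ for the maps $a\mapsto M_a$ and $a\mapsto M_a^{(i)}$, and $\mathsf M^{\le n}$ for the partial sums. For $i\ge1$, Lemmas 6.1(3) and 6.2 give
$$\|\mathsf M^{(n_0+i)}\|_\infty\le C2^{-\sigma i},\qquad \|\mathsf M^{(n_0+i)}\|_*\le C(1+n_0)^{3/2}(1+i)^{3/2}.$$
Subtracting these terms from $\mathsf M$ shows that $\|\mathsf M^{\le n_0}\|_\infty\le C$. Moreover, $\|\mathsf M^{\le n_0}\|_*\le C(1+n_0)^{3/2}$. Since $(1+n_0)^\theta\le e$, we obtain
$$[\mathsf M]+[\mathsf M^{\le n_0+n}]\le C,\qquad [\mathsf M-\mathsf M^{\le n_0+n}]\le C2^{-\sigma n/4}. \tag{7.3}$$

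**Step 2: contraction.** Let $b'=b+b^2$, so that $\|L\|_\infty\le b'$, and put $A=I-b'^{-2}L^*L$. Assumption 2 gives $\|A\|_\infty\le1-\delta_0$, with $\delta_0=\min\{\frac12,(bb')^{-2}\}$.

Form $A_n$ from $A$ by replacing every factor $B$ by $B^{\le n}$ and every factor $\mathsf M$ by $\mathsf M^{\le n_0+n}$. By (7.2) and (7.3), $[A-A_n]\le Ce^{-cn}$. Fix $n$, independent of $R$ and $\theta$, so that this is at most $\delta_0/4$. Then
$$\|A_n\|_\infty\le1-\tfrac34\delta_0,\qquad \|A_n\|_*\le C(1+n_0)^3,$$
where the second bound comes from Lemma 6.1.

We have $\log(1+n_0)\le C\log\log R$. Hence, for a sufficiently small $c$, the exponent $\theta=c/\log\log R$ satisfies (7.1) and
$$[A_n]\le\big(1-\tfrac34\delta_0\big)^{1-\theta}\big(C(1+n_0)^3\big)^\theta\le1-\tfrac12\delta_0.$$
Thus $[A]\le1-\delta_0/4$. The series $L^{-1}=b'^{-2}\sum_{k\ge0}A^kL^*$ now yields $[L^{-1}]\le C$.

**Step 3: selecting the approximant.** Write $L^{-1}=\sum_iF_i$ with $\sum_i\|F_i\|_\infty^{1-\theta}\|F_i\|_*^\theta\le C$. Let $h$ be the sum of the functions $F_i(\cdot)g$ over those $i$ with $\sqrt\lambda\|F_i\|_*\le\|F_i\|_\infty$. By Lemma 6.1(1),
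$$\sup_a\|h(a)-h^\dagger(a)\|+\sqrt\lambda\|h\|_{\mathcal H}\le\sqrt2\|g\|\sum_i\min\big\{\|F_i\|_\infty,\sqrt\lambda\|F_i\|_*\big\}\le C\|g\|\lambda^{\theta/2}.$$
Squaring completes the proof. ∎

*Proof of Theorem 2.3.* Theorem 2.2 gives $\mathcal A(\lambda)\le C\|g\|^2\lambda^\theta$. Apply Proposition 5.1, with $\mathbb EX_t\le4M^2$ for the first bound. For the second, use the maximal inequality $\mathbb P(\sup_tX_t>4M^2/\delta)\le\delta$ for nonnegative supermartingales. ∎

## 8 Analysis of the Lower Bounds

We repeatedly use a consequence of Bessel's inequality. If $\phi_1,\dots,\phi_N$ are orthonormal and $V$ is a subspace, then
$$\sum_{i=1}^N\operatorname{dist}(\phi_i,V)^2\ge N-\dim V. \tag{8.1}$$

### 8.1 Linear Estimators

*Proof of Theorem 2.4.* We work in one component of $\mathcal Y$. Let $n$ be the largest power of two with $2^{1+dn}\le R^2$, and choose $R_0$ so that $n\ge64$. Put $k=\lfloor2\log T/\log n\rfloor+1$. Then $2(2k+1)T\le n^k$.

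The cubes $Q_i=[2^{-i},2^{1-i})^d$, $1\le i\le k+1$, are disjoint, and $Q_i\sim Q_{i+1}$. Fix a Haar function $\psi_i$ on each. Draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,n\}$. For $i\le k$, let $a$ coincide on $Q_i$ with a fixed $\pm1$-valued function in the range of $\Delta_{i+j_i}$. Set $a=0$ elsewhere.

The function $a-E_la$ has modulus at most one and is supported in the cubes $Q_i$ with $i\ge l-n$. Hence $\|a-E_la\|_{L^2}^2\le2^{1+dn}2^{-dl}$, and $a\in\mathcal X(R,\frac12)$.

For signs $\varepsilon_{ij}$, define
$$B=\sum_{i\le k}\psi_{i+1}\otimes\psi_i+\sum_{i\le k}\sum_{j=1}^n\varepsilon_{ij}1_{Q_i}\Delta_{i+j}.$$
The two sums are contractions acting on orthogonal subspaces. So $\|B\|\le1$, and $B$ has bandwidth one. Therefore $L(a)=I-\frac12BM_a$ and $g=\psi_1$ satisfy Assumption 2 with $b=2$ and $\gamma=1$.

For $i\le k$ we have
$$BM_a\psi_i=\varepsilon_{ij_i}a\psi_i,\qquad BM_a(a\psi_i)=\psi_{i+1},$$
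and $M_a\psi_{k+1}=0$. The Neumann series shows that $h^\dagger(a)$ lies in the span of the $2k+1$ vectors $\psi_1,\dots,\psi_{k+1},a\psi_1,\dots,a\psi_k$, and that
$$\langle h^\dagger(a),\psi_{k+1}\rangle=4^{-k}\prod_{i\le k}\varepsilon_{ij_i}.$$

Let each $(\varepsilon_{ij})_j$ range over the rows of a Hadamard matrix. The resulting $n^k$ products are orthonormal in $L^2(\rho)$. Given the training inputs, $\langle\hat h(\cdot),\psi_{k+1}\rangle$ lies in a space of dimension at most $(2k+1)T$ that does not depend on the signs. By (8.1), the risk averaged over these $n^k$ targets is at least
$$\tfrac12\,16^{-k}\ge\tfrac1{32}T^{-2\log16/\log n}.$$
Since $\log n\ge c\log\log R$, the theorem follows. ∎

### 8.2 Layered Inclusions

Fix an even integer $\Lambda\ge4$, a radius $0<r\le1$ and an integer $k\ge1$. Put $r_j=r\Lambda^{j-k-1}$. For $\zeta\in\{0,1\}^k$, let $\kappa_\zeta$ equal $\beta$ on those annuli $\{r_j<|x|<2r_j\}$, $j\le k$, for which $\zeta_j=1$. Let it equal one elsewhere.

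Write $s=|x|$. A function $U(s)\,\xi\cdot x/s$ solves $\nabla\cdot(\kappa_\zeta\nabla u)=0$ if $U=As+Bs^{1-d}$ on each layer, $B=0$ near the origin, and both $U$ and $\kappa_\zeta U'$ are continuous. The quantity $Z=\kappa_\zeta sU'/U$ starts at one and satisfies
$$sZ'=-(Z-\kappa_\zeta)\big(Z+(d-1)\kappa_\zeta\big)/\kappa_\zeta.$$
Hence $Z$ stays between $1$ and $\beta$, and $U$ does not vanish. Where $\kappa_\zeta=1$, we have
$$A=\frac{U}{s}\,\frac{Z+d-1}d\ne0,\qquad z:=\frac{Bs^{-d}}A=\frac{1-Z}{Z+d-1}.$$
So $z$ stays in the compact interval $\mathcal J$ with endpoints $0$ and $(1-\beta)/(\beta+d-1)$.

Normalize $A=1$ outside the last annulus, and let $\tau(\zeta)$ be the value of $A$ in the core $\{s<r_1\}$. A uniform field $\xi$ at infinity then produces the field $\tau(\zeta)\xi$ in the core.

**Lemma 8.1.** *There are $\Lambda$ and $c_1>0$, depending only on $d\ge2$ and $\beta\ne1$, such that for all $k\ge1$,*
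$$\Big|\sum_{\zeta\in\{0,1\}^k}(-1)^{k-|\zeta|}\tau(\zeta)\Big|\ge c_1^k.$$

*Proof.* Crossing an annulus of conductivity $\beta$ outwards maps $(A,z)$ to $(A/\mu(z),\nu(z))$. The functions $\mu,\nu$ are smooth on $\mathcal J$ and independent of the radius, and $\nu(\mathcal J)\subset\mathcal J$. The two transmission conditions give
$$\frac1{\mu(0)}=1+\frac{(d-1)(\beta-1)^2(1-2^{-d})}{d^2\beta}.$$
Thus $\delta_1=1-\mu(0)>0$. An annulus of conductivity one maps $(A,z)$ to $(A,2^{-d}z)$. The gap from $2r_j$ to $r_{j+1}$ multiplies $z$ by $\varepsilon=(2/\Lambda)^d$.

The sum in the lemma is therefore $\varphi_k(0)$, where $\varphi_0=1$ and
$$\varphi_k(z)=\mu(z)\varphi_{k-1}(\varepsilon\nu(z))-\varphi_{k-1}(\varepsilon2^{-d}z).$$
This recursion implies
$$\|\varphi_k-\varphi_{k-1}(0)(\mu-1)\|_{C^1(\mathcal J)}\le C_1\varepsilon\|\varphi_{k-1}'\|_\infty,$$
with $C_1=C_1(d,\beta)$. Put $C_2=1+2\|\mu'\|_\infty/\delta_1$, and take $\Lambda$ so large that $C_1C_2\varepsilon\le\delta_1/2$. If $\|\varphi_{k-1}'\|_\infty\le C_2|\varphi_{k-1}(0)|$, then
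$$|\varphi_k(0)|\ge\tfrac{\delta_1}2|\varphi_{k-1}(0)|,\qquad \|\varphi_k'\|_\infty\le\big(\|\mu'\|_\infty+\tfrac{\delta_1}2\big)|\varphi_{k-1}(0)|\le C_2|\varphi_k(0)|.$$
Induction gives the claim with $c_1=\delta_1/2$. ∎

Fix this $\Lambda$. Let $x_1,\dots,x_m$ be collinear points such that the balls $B(x_i,2\sqrt r)$ are disjoint and lie in $\Omega$. For an array $\zeta\in\{0,1\}^{m\times k}$ with rows $\zeta_i$, define
$$a_\zeta=\sum_{i,j}\zeta_{ij}1_{\{r_j<|x-x_i|<2r_j\}}. \tag{8.2}$$

**Lemma 8.2.** *We have $a_\zeta\in\mathcal X(R_d,\frac12)$. Let $u_\zeta$ and $u_0$ solve (1.2) with inputs $a_\zeta$ and $0$. Then, for any $\xi_1,\dots,\xi_m\in\mathbb R^d$,*
$$\Big(\sum_i\|\nabla u_\zeta-\tau(\zeta_i)\xi_i\|_{L^2(B(x_i,r_1))}^2\Big)^{1/2}\le C\sum_i\Big(\|\nabla u_0-\xi_i\|_{L^2(B(x_i,r))}+|\xi_i|\,r^{(d+1)/2}\Big),$$
*where $C=C(d,\beta)$.*

*Proof.* Let $Q$ have side $s$. We count its subcubes of side $s'=2^{-n}s$ that meet an interface sphere. Successive radii around one center have ratio at least two.

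- Spheres of radius at most $s'$ lie within distance $s'$ of the line of centers. Together they meet at most $C2^n$ subcubes.
- A sphere of radius $\varrho\in(s',s]$ meets at most $C(\varrho/s)2^{n(d-1)}$ subcubes. At most $C(1+s/r)$ centers are involved, and for each the radii sum to at most $2\min\{r,s\}$.
- Only $O(1)$ spheres of radius greater than $s$ meet $Q$. Each meets at most $C2^{n(d-1)}$ subcubes.

The total is at most $C2^{n(d-1)}$, which proves the first claim.

Put $\kappa_i=\kappa_{\zeta_i}(\cdot-x_i)$ and $\kappa=1+(\beta-1)a_\zeta$. Write the layered solution for $\kappa_i$ with field $\xi_i$ at infinity as $\xi_i\cdot(x-x_i)+w_i$. Outside $B(x_i,r)$,
$$|x-x_i|^{-1}|w_i|+|\nabla w_i|\le C|\xi_i|\,r^d|x-x_i|^{-d}.$$
Let $\chi_i$ be a cutoff equal to one on $B(x_i,\sqrt r)$, supported in $B(x_i,2\sqrt r)$, with $|\nabla\chi_i|\le C/\sqrt r$. For $\tilde u=u_0+\sum_i\chi_iw_i$,
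$$\kappa\nabla\tilde u-\nabla u_0=\sum_i\big[\kappa_i(\xi_i+\nabla w_i)-\xi_i\big]+\sum_i\big[(\kappa_i-1)(\nabla u_0-\xi_i)-\nabla((1-\chi_i)w_i)\big].$$
The first sum is divergence free. In the second,
$$\|\nabla((1-\chi_i)w_i)\|_{L^2}\le C|\xi_i|\,r^{3d/4}\le C|\xi_i|\,r^{(d+1)/2}.$$
Since $\kappa\nabla u_\zeta-\nabla u_0$ is also divergence free, the energy estimate bounds $\|\nabla(u_\zeta-\tilde u)\|$ by the right side of the lemma. It remains to note that $\nabla\tilde u=\tau(\zeta_i)\xi_i+(\nabla u_0-\xi_i)$ on $B(x_i,r_1)$. ∎

### 8.3 Invariant and Separable Kernels

*Proof of Theorem 2.5(1).*

**Step 1: the law.** Since $-\Delta u_0=f$ is bounded and nonzero, $u_0$ is non-constant and locally $C^{1,1/2}$. Choose a closed ball in $\Omega$ and a unit vector $e$ such that $e\cdot\nabla u_0\ge c_0>0$ on the ball.

For $k\ge k_0$, *generation $k$* consists of the inputs (8.2) with $m=\Lambda^{dk}$ and $r=m^{-\omega}$. The constants $\omega\ge4$ and $k_0$ will be taken large. Since $\sum_km\sqrt r<\infty$, we can place the balls $B(x_i,2\sqrt r)$ of all generations disjointly along a diameter of the chosen ball. The law $\rho$ selects generation $k$ with probability $2^{k_0-k-1}$ and then selects $\zeta$ uniformly.

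**Step 2: a component of degree $k$.** Fix a generation. Let $\phi$ be smooth, supported in $B(x_1,r_1)$, with integral one and $\|\phi\|_{H^1}\le Cr_1^{-1-d/2}$, $\|\phi\|_{L^2}\le Cr_1^{-d/2}$. Put
$$F(\zeta)=\int\phi\,e\cdot\nabla u_\zeta=-\int u_\zeta\,e\cdot\nabla\phi.$$
Apply Lemma 8.2 with $\xi_i=\nabla u_0(x_i)$. Since $(r/r_1)^d=m$,
$$|F(\zeta)-\tau(\zeta_1)\,e\cdot\xi_1|\le Cm^{3/2}r^{1/2}.$$

The function $q(\zeta)=\prod_{j\le k}\sqrt2\,(\zeta_{1j}-\zeta_{2j})$ has norm one in $H=L^2(\{0,1\}^{m\times k})$, with the uniform measure. Lemma 8.1 gives $|\langle\tau(\zeta_1),q\rangle_H|\ge2^{-3k/2}c_1^k$. Hence, for $\omega$ and $k_0$ large enough,
$$|\langle F,q\rangle_H|\ge e^{-Ck}\qquad\text{for all }k\ge k_0. \tag{8.3}$$

**Step 3: symmetry.** Let $V\subset H$ be the span of all functions
$$\zeta\mapsto\Phi(\|a_\zeta\|,\langle a_\zeta,a_t\rangle),\qquad t\le T,\quad\Phi:\mathbb R^2\to\mathbb R.$$
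Both $\|a_\zeta\|^2$ and $\langle a_\zeta,a_t\rangle$ are the volume of the smallest annulus times an integer in $[0,m^2)$. For samples from other generations, the inner product is zero. Thus $\dim V\le Tm^4$.

Let $\mathcal G=(S_m)^k$ permute each column of $\zeta$ separately. Annuli in one column have equal volume, so $\mathcal G$ preserves norms and inner products. Acting on the samples of generation $k$ and fixing the others, it also preserves the law of the sample. Consequently, the expectation $\Pi$ of the orthogonal projection onto $V$ commutes with $\mathcal G$. Moreover, $0\le\Pi\le I$ and $\operatorname{Tr}\Pi\le Tm^4$.

Split each column into the pairs $\{1,2\},\{3,4\},\dots$, and select one pair in each column. Consider the functions that are odd under the swap of each selected pair and even under the swap of every other pair. The $(m/2)^k$ selections give subspaces that are mutually orthogonal, invariant under $\Pi$, and permuted transitively by $\mathcal G$. On each of them, the norm of $\Pi$ is at most its trace, which is at most $Tm^4(2/m)^k$.

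Choose the least $k\ge k_0$ for which this number is at most $\frac12$. Then $k\le C(1+\sqrt{\log T})$. One of the subspaces contains $q$, so
$$\mathbb E\operatorname{dist}(F,V)^2=\langle(I-\Pi)F,F\rangle_H\ge\tfrac12\langle F,q\rangle_H^2.$$

For an estimator (2.4), the function $\zeta\mapsto\langle\hat h(a_\zeta),\phi e\rangle$ belongs to $V$. Hence (8.3) gives
$$\mathbb E\|\hat h-h^\dagger\|_\rho^2\ge2^{k_0-k-1}\|\phi\|_{L^2}^{-2}\,\mathbb E\operatorname{dist}(F,V)^2\ge e^{-Ck}.$$
For the output $u$, test with $-e\cdot\nabla\phi$ in place of $\phi e$. ∎

*Proof of Proposition 2.6.* Use (8.2) with $k=1$, $m=2T+2$ and uniform $\zeta$. Fix $\chi\in C_c^\infty(B(0,2))$ equal to one on $B(0,1)$. Put
$$u_0=\alpha\sum_i\chi\big((x-x_i)/r\big)\,e\cdot(x-x_i),\qquad f=-\Delta u_0,$$
where $e$ is a unit vector and $\alpha=c(mr^d)^{-1/2}$ is chosen so that $\|\nabla u_0\|=1$.

Let $\psi_i$ be the normalized vector field $1_{B(x_i,r_1)}e$. These fields are orthonormal. Lemma 8.2 with $\xi_i=\alpha e$ shows that, as $r\to0$,
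$$\langle h^\dagger(a_\zeta),\psi_i\rangle\to c'm^{-1/2}\tau(\zeta_i),\qquad c'=c'(d,\beta)>0.$$
By Lemma 8.1, $\tau(0)\ne\tau(1)$. Apply (8.1) to the orthonormal functions $2\zeta_i-1$ and to $V=\operatorname{span}\{1,\phi_1,\dots,\phi_T\}$. For the limiting coefficients, the squared error is at least $c(m-T-1)/m=c/2$, whatever the $\phi_t$ are. Taking $r$ small completes the proof. ∎

## Appendix A: Proofs in Section 4

The norm $|\cdot|_\gamma$ is countably subadditive and submultiplicative. For a local operator $B$,
$$|B|_\gamma\to\|B\|\quad\text{as }\gamma\downarrow0. \tag{A.1}$$
To see this, merge the terms of bandwidth at most $n$ in a fixed decomposition, let $\gamma\downarrow0$, and then let $n\to\infty$.

**Lemma A.1.** *The orthogonal projections $P$ onto $\nabla H^1(\mathbb T)$ and $P_\Omega$ onto $\nabla H_0^1(\Omega)$ are local.*

*Proof.* **The torus.** If $v$ is in the range of $\Delta_j$, then $\|v(\cdot+x)-v\|\le C(2^j|x|)^{1/2}\|v\|$. Since $P$ is a contraction that commutes with translations, for $i\ge1$,
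$$\|\Delta_{j+i}Pv\|\le C\sup_{|x|_\infty\le2^{-j-i}}\|Pv(\cdot+x)-Pv\|\le C2^{-i/2}\|v\|.$$
By orthogonality in $j$ and self-adjointness, the blocks of $P$ with level difference greater than $n$ form an operator of norm at most $C2^{-n/2}$.

Now fix two levels differing by at most $n$, and let $s$ be the larger side length. Call two cubes at these levels *far* if their sup-norm distance is at least $2^ns$. Off the diagonal, the kernel of $P$ is, up to sign, the Hessian of the periodic Green function. Its gradient is $O(|x|^{-d-1})$. Haar functions on far cubes have mean zero, so
$$\|\Delta_QP\Delta_{Q'}\|\le C|Q|^{1/2}|Q'|^{1/2}\,s\operatorname{dist}(Q,Q')^{-d-1}.$$
The Schur test with weights $|Q|^{1/2}$ bounds the far blocks between these two levels by $C2^{-n}$. By orthogonality, all far blocks with level difference at most $n$ form an operator of norm at most $C(2n+1)2^{-n}$.

For each remaining pair, the ancestors of side $\min\{1,2^ns\}$ touch. The pair is therefore within graph distance $3n+1$. We have approximated $P$ within $C2^{-n/2}$ by an operator of bandwidth $3n+1$. Telescoping shows that $P$ is local.

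**The domain.** Since $\Omega$ is Lipschitz, $1_\Omega$ satisfies (2.3) for some $R$. By Lemma 6.2, $G=PM_{1_\Omega}P$ is local. It is the identity on $\nabla H_0^1(\Omega)$ and vanishes on $\ker P$.

The exterior $\Omega'=\mathbb T\setminus\overline\Omega$ is connected and Lipschitz. For $u\in H^1(\mathbb T)$, the Poincaré inequality and the extension theorem give $\tilde u\in H^1(\mathbb T)$ with $\tilde u=u$ on $\Omega'$ and $\|\nabla\tilde u\|\le C\|\nabla u\|_{L^2(\Omega')}$. Here $u-\tilde u\in H_0^1(\Omega)$. So if $v=\nabla u$ is orthogonal to $\nabla H_0^1(\Omega)$, then $\|v\|\le C\|v\|_{L^2(\Omega')}$, and
$$\langle Gv,v\rangle\le(1-C^{-2})\|v\|^2.$$

Hence some power $X=G^n$ has spectrum in $[0,\frac1{10}]\cup\{1\}$, and its spectral projection at $1$ is $P_\Omega$. By the functional calculus,
$$P_\Omega=\tfrac12I+\tfrac12(2X-I)\big(I-4(X-X^2)\big)^{-1/2}.$$
Since $\|X-X^2\|\le\frac1{10}$, (A.1) gives $|X-X^2|_\gamma<\frac14$ for small $\gamma$. The binomial series then converges in $|\cdot|_\gamma$. ∎

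*Proof of Proposition 4.1.* Multiplication by $A_0$ or $A_1$ is local by Lemma 6.2. By Lemma A.1, so are
$$B_0=P_\Omega A_0P_\Omega+I-P_\Omega,\qquad B_1=P_\Omega A_1,\qquad B_2=P_\Omega.$$
The operator $L(a)$ is coercive with constant $\min\{1,\kappa_0\}$. Let $g=\nabla u_0$, where $u_0\in H_0^1(\Omega)$ solves $-\Delta u_0=f$. Then $\|g\|=\|f\|_{H^{-1}}$, and the weak form of (4.1) reads $L(a)\nabla u=g$. ∎

*Proof of Corollary 4.2.* Part 1 follows from Proposition 4.1 and Theorem 2.3.

For part 2 we use the estimate of Meyers (1963), in the form proved for Lipschitz domains by Gröger (1989). There is $q>2$, depending only on $\Omega$ and the ellipticity bounds, such that $\|\nabla u\|_{L^q}\le C\|f\|_{L^2}$. As in Bonito, DeVore and Nochetto (2013), the energy estimate and Hölder's inequality give, for $\mathcal I$-valued inputs,
$$\|h^\dagger(a)-h^\dagger(a')\|\le C\|a-a'\|_{L^{2q/(q-2)}}\le C\|a-a'\|_{L^2}^{1-2/q}.$$
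By (2.5) and Jensen's inequality,
$$\|h^\dagger-h^\dagger\circ E_J\|_\rho^2\le Ce^{-cJ}. \tag{A.2}$$

Apply Theorem 2.2 to the $\mathcal I$-valued step functions of level $J$, for which $R=\max\{16,2^{\sigma J}\}$. If $h$ is the resulting approximant, then $h\circ E_J$ has norm at most $\|h\|_{\mathcal H}$ for the kernel $K(E_J\cdot,E_J\cdot)$. For this kernel,
$$\mathcal A(\lambda)\le C\lambda^{c/\log J}+Ce^{-cJ},\qquad 0<\lambda\le1.$$
Proposition 5.1 completes the proof. ∎

## Appendix B: Proof of Theorem 2.5(2)

Let $x\in\mathbb R^N$, $N=2^{dn}$, be the coordinates of $E_na$ in the basis of normalized indicators of level $n$. Then $|x|\le1$. For (1.2), we have $L(a)=I+(\beta-1)P_\Omega M_aP_\Omega$. With $\bar\beta=\max\{1,\beta\}$, the norm of $I-L(a)/\bar\beta$ is at most $1-\min\{1,\beta\}/\bar\beta<1$. Define
$$\pi(x)=\Big(\sum_{i\le n}\frac{|x|^{2i}}{2^ii!}\Big)\,\frac1{\bar\beta}\sum_{i\le n}\Big(I-\frac{L(E_na)}{\bar\beta}\Big)^ig,\qquad h(a)=e^{-\|a\|^2/2}\pi(x).$$
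Since $\|a\|^2-|x|^2=\|a-E_na\|^2$, (2.5) and (A.2) give $\|h-h^\dagger\|_\rho^2\le Ce^{-cn}$.

The polynomial $\pi=\sum_\nu\pi_\nu x^\nu$ has degree at most $3n$, and $\sum_\nu\|\pi_\nu\|\le(CN)^{Cn}$. The Gaussian kernel dominates
$$e^{-\|a\|^2/2}e^{-\|a'\|^2/2}\sum_\nu\frac{x^\nu x'^\nu}{\nu!}.$$
By (6.1), the squared Gaussian RKHS norm of $h$ is at most $\sum_\nu\nu!\|\pi_\nu\|^2\le e^{Cn^2}$. Hence
$$\mathcal A(\lambda)\le Ce^{-cn}+\lambda e^{Cn^2}.$$
Take $n$ to be a small multiple of $\sqrt{\log T}$, rounded up, and apply Proposition 5.1. ∎

## References

- Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
- Alberti, G. S., Holzleitner, M., Rosasco, L. and Santacesaria, M. (2026). Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612.
- Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.
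- Batlle, P., Darcy, M., Hosseini, B. and Owhadi, H. (2024). Kernel methods are competitive for operator learning. *J. Comput. Phys.* 496.
- Beylkin, G., Coifman, R. and Rokhlin, V. (1991). Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* 44.
- Bhattacharya, K., Kovachki, N., Rajan, A., Stuart, A. and Trautner, M. (2024). Learning homogenization for elliptic operators. *SIAM J. Numer. Anal.* 62.
- Bonito, A., DeVore, R. and Nochetto, R. (2013). Adaptive finite element methods for elliptic problems with discontinuous coefficients. *SIAM J. Numer. Anal.* 51.
- Chen, J. and Sanz-Alonso, D. (2026). Convergence rates for learning pseudo-differential operators. arXiv:2601.04473.
- Cohen, A., Schwab, C. and Zech, J. (2018). Shape holomorphy of the stationary Navier–Stokes equations. *SIAM J. Math. Anal.* 50.
- Demko, S., Moss, W. and Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
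- Favero, A., Cagnetta, F. and Wyart, M. (2021). Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. *NeurIPS*.
- Figiel, T. (1990). Singular integral operators: a martingale approach. In *Geometry of Banach Spaces*. Cambridge University Press.
- Gärtner, T., Flach, P. and Wrobel, S. (2003). On graph kernels: hardness results and efficient alternatives. *COLT*.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Gröger, K. (1989). A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.* 283.
- Hoang, L. D., Wang, S. and Zech, J. (2026). Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
- Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7.
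- Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.
- Kovachki, N., Lanthaler, S. and Mishra, S. (2021). On universal approximation and error bounds for Fourier neural operators. *J. Mach. Learn. Res.* 22.
- Lanthaler, S., Molinaro, R., Hadorn, P. and Mishra, S. (2023). Nonlinear reconstruction for operator learning of PDEs with discontinuities. *ICLR*.
- Lewis, L., Huang, H.-Y., Tran, V., Lehner, S., Kueng, R. and Preskill, J. (2024). Improved machine learning algorithm for predicting ground state properties. *Nat. Commun.* 15.
- Li, Y. and Zhang, G. (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
- Li, Z., Kovachki, N., Azizzadenesheli, K., Liu, B., Bhattacharya, K., Stuart, A. and Anandkumar, A. (2021). Fourier neural operator for parametric partial differential equations. *ICLR*.
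- Meyers, N. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.
- Milton, G. (2002). *The Theory of Composites*. Cambridge University Press.
- Reinhardt, N., Wang, S. and Zech, J. (2024). Statistical learning theory for neural operators. arXiv:2412.17582.
- Tarrès, P. and Yao, Y. (2014). Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. *IEEE Trans. Inform. Theory* 60.
- Yang, J.-Q. and Shi, L. (2025). Learning operators by regularized stochastic gradient descent with operator-valued kernels. arXiv:2504.18184.
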